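# Noisy Zeroth-Order Optimization under Weak Sparsity: Minimax Rates and Adaptive Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function on $\mathbb R^d$ is observed through $T$ noisy values, its gradients are bounded in $\ell_q$ norm, and the goal is to compete with the unit $\ell_1$ ball. We determine the minimax error in high dimension, for every $q\in[1,\infty]$ and every degree of smoothness from Lipschitz functions to Lipschitz gradients. The bounds match up to constants for $q>1$, and up to a power of $\log d$ for $q=1$. The case $q=1$ settles two questions on weak sparsity raised by Wang, Du, Balakrishnan and Singh (2018). A logarithmic dependence on the dimension is attainable, but not at the rate $T^{-1/2}$: the optimal exponent is $1/4$ for Lipschitz functions and $1/3$ for smooth ones. All upper bounds come from one algorithm, which learns weights on the coordinates and probes each coordinate according to its weight. For smooth functions and $q>2$, it lowers the dimension factor in the number of queries from $d^{2-2/q}$ to $d$.

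**Keywords:** zeroth-order optimization, convex bandits, weak sparsity, coordinate sampling, minimax rates.

## 1. Introduction

Zeroth-order methods are the standard tool when an objective can be evaluated but not differentiated, as in hyper-parameter tuning or learning with bandit feedback. For convex objectives and noisy evaluations, the optimal error after $T$ queries is $\mathrm{poly}(d)\,T^{-1/2}$ up to logarithms (Agarwal et al., 2013; Bubeck et al., 2017; Lattimore and György, 2023). Such guarantees are empty until $T$ exceeds $d^2$, whereas many applications have far more variables than this allows.

Sparsity is the usual remedy. Wang et al. (2018) consider a convex function with a minimizer of bounded $\ell_1$ norm. When its gradients are exactly sparse and its Hessians have bounded $\ell_1$ norm, they obtain the rate $T^{-1/4}$ with a logarithmic dependence on $d$. This improves to $T^{-1/3}$ if the Hessian is also Lipschitz. They conclude with two questions.

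1. Is a nearly dimension-free rate possible under *weak* sparsity, where only the $\ell_1$ norms of the derivatives are bounded?
2. Can the rate $\mathrm{polylog}(d)\,T^{-1/2}$ be reached under strong or weak sparsity?

We answer both questions for weak sparsity, as one end of a result that covers all gradient norms.

**Contributions.**

*(i) (Rates)* We prove matching bounds when the gradients are bounded in $\ell_q$ norm and the smoothness exponent is $\beta\in[1,2]$. The lower bounds hold for all randomized algorithms, with queries and output anywhere in $\mathbb R^d$. Table 1 shows the two extreme values of $\beta$. We also show that $\mathrm{polylog}(d)\,T^{-1/2}$ stays out of reach when any fixed number of derivatives are weakly sparse.

| Gradient norm | Lipschitz ($\beta=1$) | Smooth ($\beta=2$) |
|---|---|---|
| $q=1$ | $\varepsilon^{-4}\log d$ | between $\varepsilon^{-3}$ and $\varepsilon^{-3}\log d$ |
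| $1<q\le2$ | $d^{2-2/q}\varepsilon^{-4}$ | $d^{2-2/q}\varepsilon^{-3}$ |
| $2\le q<\infty$ | $d\,\varepsilon^{-2-q}$ | $d\,\varepsilon^{-3}$ (also for $q=\infty$) |

*Table 1: Order of the number of queries that is necessary and sufficient for a small error $\varepsilon$, at unit noise level, when $d$ exceeds a suitable power of $1/\varepsilon$.*

*(ii) (Algorithm)* The algorithm maintains a probability vector on the signed coordinates. This vector is both the current iterate and the rule that allocates perturbations. The main new ingredient concerns functions whose coordinate differences do not approximate the gradient. Backward differences err in a direction that is harmless for the comparator. The error on the learner's side is small provided that coordinates are sampled from the learner's own weights.

**Related work.** Gradient estimation from one noisy value goes back to Nemirovski and Yudin (1983). It gives the rate $T^{-1/4}$ for Lipschitz functions (Kleinberg, 2004; Flaxman et al., 2005) and $T^{-1/3}$ for smooth ones (Saha and Tewari, 2011). The closest upper bounds that we know in $\ell_1$ geometry are those of Gasnikov et al. (2017), stated with Euclidean regularity constants. For our classes they require, up to logarithms, $d^{\max(1,2-2/q)}\varepsilon^{-4}$ queries when $\beta=1$ and $d^{\max(1,2-2/q)}\varepsilon^{-3}$ when $\beta=2$. Table 1 improves the power of $d$ for every $q\ne2$.

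Sparse or compressible structure is also exploited by Balasubramanian and Ghadimi (2018), Cai et al. (2020) and Liu and Yang (2021), under other assumptions on the function or the noise. When two evaluations share the same noise, the rate is $T^{-1/2}$ (Duchi et al., 2015; Akhavan et al., 2022).

Among lower bounds, Shamir (2013) proves the order $d/\sqrt T$. Hu et al. (2016) show that the exponents $1/4$ and $1/3$ cannot be improved by methods that see the function only through a biased gradient oracle. Our lower bounds have no such restriction. A different exponent in the data-poor regime is also known for sparse linear bandits (Hao et al., 2020).

**Outline.** Section 2 describes the model and the gradient estimates. The rates are stated in Section 3 and the algorithm is given in Section 4. All proofs are in the appendix.

## 2. Mathematical Background

### 2.1 Notation and problem set-up

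**Notation.** We write $e_i$ for the canonical basis vectors, $\mathbb B$ for the unit $\ell_1$ ball of $\mathbb R^d$, and $\Delta_n$ for the probability simplex of $\mathbb R^n$. Norms of matrices and tensors are entrywise. Throughout, $q\in[1,\infty]$, $1/p+1/q=1$ and $\beta\in[1,2]$. The rates depend on

$$\kappa=\max\{\beta/q,\ \beta-1\},\qquad \nu=\min\{1/p,\ 1/2\},\qquad \Lambda=\min\{1/\nu,\ 2\log(4d)\}.$$

Note that $\kappa=\beta/q$ when $p\ge\beta$, and $\kappa=\beta-1$ when $p\le\beta$.

**Problem set-up.** At each time $t\le T$, an algorithm selects $x_t\in\mathbb R^d$ from its past observations and internal randomness. It receives

$$Y_t=f(x_t)+\xi_t,$$

where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge1$. It finally returns a point $\hat x\in\mathbb R^d$.

**Assumption 1 (Bounded gradients).** The function $f:\mathbb R^d\to\mathbb R$ is convex, $|f(0)|\le1$, and every subgradient $g$ satisfies $\|g\|_q\le1$.

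**Assumption 2 (Smoothness).** For all $x,v\in\mathbb R^d$ and $g\in\partial f(x)$,
$$f(x+v)-f(x)-\langle g,v\rangle\le2\|v\|_p^\beta .$$

For $\beta=1$, Assumption 2 follows from Assumption 1. For $\beta=2$, it holds whenever $\|\nabla^2f\|_q\le4$. The case $q=1$ is therefore weak sparsity in the sense of Wang et al. (2018). Let $\mathcal F_{q,\beta}$ be the class defined by the two assumptions. The minimax error is

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_{q,\beta}}\Big\{\mathbb E f(\hat x)-\min_{\mathbb B}f\Big\}.$$

**Example (linear prediction).** Let $f(x)=\mathbb E\,L(b\langle a,x\rangle)$, with features $\|a\|_q\le1$ and labels $b=\pm1$. The hinge loss gives $f\in\mathcal F_{q,1}$ and the logistic loss gives $f\in\mathcal F_{q,2}$.

### 2.2 Gradient estimates

Put $n=2d$ and $A=[I_d,-I_d]$, so that $A\Delta_n=\mathbb B$, and let $\phi(z)=f(Az)$. Fix an integer $s\ge1$ and weights $w\in\Delta_n$ with positive entries. A *probe* draws a random point $z\in\mathbb R^n$ with mean $w$, observes the noisy value $Y$ at $Az$, and forms a vector $\ell\in\mathbb R^n$. The choice of probe depends on $(p,\beta)$.

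**Dense probe ($p>2$).** Draw independent $U_1,\dots,U_n$ with density $\cos^2(\pi v/2)$ on $[-1,1]$. Set

$$r_i=s^{-1/q}w_i^{1/p},\qquad z_i=w_i+r_iU_i,\qquad \ell_i=Y\,\pi\tan(\pi U_i/2)/r_i .$$

This is classical smoothing, with radii fitted to the current point in the spirit of Abernethy et al. (2008).

**Poisson probe ($\beta<p\le2$).** Draw independent Poisson variables $N_i^+,N_i^-$ with mean $sw_i$. Set

$$z=w+(N^+-N^-)/s,\qquad \ell_i=-Y\,(N_i^--sw_i)/w_i .$$

On average, at most $2s$ coordinates are perturbed.

**Multinomial probe ($p\le\beta$).** Draw $I_1,\dots,I_s$ independently from $w$. Set

$$z=\frac1s\sum_{k=1}^se_{I_k},\qquad \ell_i=Y\,s\,(z_i-w_i)/w_i .$$

An estimate of this form is used by Pasteris et al. (2024) for submodular bandits.

The three probes obey the same guarantee.

**Proposition 1 (Bias and variance).** Let $f\in\mathcal F_{q,\beta}$ and $V=170\,\sigma^2s^{2-2\nu}$. For every $u\in\Delta_n$ and $i\le n$,

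$$\mathbb E\phi(z)-\phi(u)\le\langle\mathbb E\ell,w-u\rangle+128\,s^{-\kappa},\qquad \mathbb E\ell_i^2\le Vw_i^{-2\nu}.$$

## 3. Main Theoretical Results

The upper bound controls the regret of the queries themselves, and it allows the function to change over time.

**Theorem 1 (Upper bound).** Fix $f_1,\dots,f_T\in\mathcal F_{q,\beta}$ and let $Y_t=f_t(x_t)+\xi_t$. For every integer $s\ge1$, the algorithm of Section 4 satisfies, for all $x\in\mathbb B$,

$$\frac1T\,\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le128\,s^{-\kappa}+460\,\sigma s\Big(\frac ds\Big)^{\nu}\sqrt{\frac\Lambda T}.$$

If all $f_t$ equal $f$, the same bound holds for $\mathbb Ef(\hat x)-f(x)$.

The lower bound involves the same two terms. There, $s$ bounds the number of nonzero coordinates of the minimizer.

**Theorem 2 (Lower bound).** There is $c>0$, depending only on $(q,\beta)$, such that for every integer $1\le s\le d$,

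$$\mathcal R_T\ge c\,\min\Big\{s^{-\kappa},\ \frac{\sigma s}{\sqrt T}\Big(\frac ds\Big)^{\nu}\Big\}.$$

The bound already holds for functions with a global minimizer in $\mathbb B$.

**Corollary 1 (Minimax rate).** Let

$$\alpha=\frac{\kappa}{2(\kappa+1-\nu)}=\begin{cases}\beta/(2\beta+2)&\text{if }q\le2,\\ \kappa/(2\kappa+1)&\text{if }q\ge2.\end{cases}$$

There are $c,C>0$, depending only on $(q,\beta)$, such that for all $T\le\sigma^2d^{2+2\kappa}$,

$$c\,\min\Big\{1,\Big(\frac{\sigma^2d^{2\nu}}T\Big)^{\alpha}\Big\}\le\mathcal R_T\le C\,\min\Big\{1,\Big(\frac{\sigma^2d^{2\nu}\Lambda}T\Big)^{\alpha}\Big\}.$$

For $q>1$ we have $\Lambda\le\max(p,2)$, so the two sides have the same order. For $q=1$ we have $\nu=0$, and the upper bound depends on the dimension only through $\log d$. This answers the first question of Wang et al. (2018). The next theorem completes the negative answer to the second.

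**Theorem 3 (Limits of weak sparsity).**

(a) *(The logarithm is needed.)* If $q=\beta=1$ and $d\ge256\,T^3$, then
$$\mathcal R_T\ge\tfrac1{32}\min\big\{1,(\sigma^2\log d/T)^{1/4}\big\}.$$

(b) *(No square-root rate.)* Fix an integer $k\ge1$ and $q_0\in(0,1]$. Let $T\ge\sigma^2$ and $d\ge T^{1/4}$. For every algorithm there is a convex $C^\infty$ function $f$ with $f(0)=0$, a global minimizer in $\mathbb B$, and $\sup_x\|\nabla^jf(x)\|_{q_0}\le1$ for $1\le j\le k$, such that
$$\mathbb Ef(\hat x)-\min f\ge c_k\,(\sigma^2/T)^{k/(2k+2q_0)}.$$
Here $c_k>0$ depends only on $k$.

**Remark 1 (Smooth convex bandits).** When $p\le\beta$, every query lies in $\mathbb B$. For $\beta=2$ and $q\in[2,\infty]$, the minimax cumulative regret with actions restricted to $\mathbb B$ is therefore of order $(\sigma^2d)^{1/3}T^{2/3}$ throughout $\sigma^2d\le T\le\sigma^2d^4$. The lower bound follows from Corollary 1 by averaging the actions. This holds for a fixed function and for an oblivious adversary.

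**Remark 2 (Scope).** For $q=1$ and $\beta>1$, a factor $(\log d)^\alpha$ separates our bounds. We do not determine the rate for $T>\sigma^2d^{2+2\kappa}$, where the best lower bound from Theorem 2 is of order $\sigma d/\sqrt T$. We also do not treat the second question under exact sparsity.

## 4. Weighted Probing Algorithm

Each round has two steps.

**Probing step.** The current weights determine one query and an estimate $\ell_t$, as in Section 2.2. Coordinates with large weight are measured more accurately.

**Update step.** The weights move by mirror descent with a Tsallis entropy (Audibert and Bubeck, 2009; Audibert et al., 2014). The estimate is unbounded, so it is first clipped. A small optimistic shift, as in Auer et al. (2002), gives the clipping bias a fixed sign.

> **Algorithm 1 (Weighted probing).**
>
> Given $s$, set $\lambda=1/\Lambda$, $\tau=\Lambda/T$ and $\eta=\sqrt{\tau/V}$, with $V$ from Proposition 1. If $\tau>1$, query and return the origin. Otherwise let $w_1$ be uniform and, for $t=1,\dots,T$:
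>
> 1. Run the probe at $w_t$. This gives the query $x_t=Az_t$ and the estimate $\ell_t$.
> 2. Set $\zeta_{t,i}=\mathrm{clip}(\eta\,w_{t,i}^\lambda\,\ell_{t,i})-\tau/2$, where clip is the projection onto $[-\frac12,\frac12]$.
> 3. Set $w_{t+1,i}=\big(w_{t,i}^{-\lambda}(1+\lambda\zeta_{t,i})+c_t\big)^{-1/\lambda}$, where $c_t$ normalizes the weights.
>
> Return $\hat x=T^{-1}\sum_tx_t$.

Since $\lambda\le1/2$ and $|\zeta_{t,i}|\le1$, we have $1+\lambda\zeta_{t,i}>0$. On the range of $c_t$ where all brackets in step 3 are positive, the total weight decreases from $\infty$ to $0$. Hence $c_t$ exists and is unique.

Write $\mathbb E_t$ for the expectation given the rounds before $t$.

**Proposition 2 (Regret of the weights).** Suppose that $\tau\le1$ and $\mathbb E_t\ell_{t,i}^2\le Vw_{t,i}^{-2\lambda}$ for all $t,i$. Then for every $u\in\Delta_n$,

$$\mathbb E\sum_{t=1}^T\langle\mathbb E_t\ell_t,w_t-u\rangle\le21\,n^\lambda\sqrt{TV\Lambda}.$$

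## Appendix A. Technical Proofs

### A.1 Proof of Proposition 1

For each $z$, choose $g(z)\in A^\top\partial f(Az)$. The assumptions give

$$0\le\phi(z+v)-\phi(z)-\langle g(z),v\rangle\le2\|Av\|_p^\beta,\qquad|\phi(z)|\le1+\|Az\|_p.\tag{1}$$

We also use $\|Av\|_p\le\min\{\|v\|_1,2\|v\|_p\}$. Put $\delta=z-w$, which has mean zero. The noise is independent of the probe, so $Y$ may be replaced by $\phi(z)$ in $\mathbb E\ell_i$, and $Y^2$ by $\phi(z)^2+\sigma^2$ in $\mathbb E\ell_i^2$.

**Dense probe.** Here $\nu=1/p$ and $\kappa=\beta/q$. We have $\|\delta\|_p\le s^{-1/q}\le1$, so $|\phi(z)|\le4$.

The function $\Phi(v)=\mathbb E\phi(v+\delta)$, with the radii held fixed, is convex. The density of $U_i$ is $C^1$ on $\mathbb R$ with compact support, and its logarithmic derivative is $-\pi\tan(\pi v/2)$. Differentiating the convolution gives $\nabla\Phi(w)=\mathbb E\ell$. By (1), $\Phi(u)\le\phi(u)+8s^{-\beta/q}$. Therefore

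$$\mathbb E\phi(z)-\phi(u)\le\Phi(w)-\Phi(u)+8s^{-\kappa}\le\langle\mathbb E\ell,w-u\rangle+8s^{-\kappa}.$$

Since $\mathbb E\tan^2(\pi U_i/2)=1$, we also get $\mathbb E\ell_i^2\le(16+\sigma^2)\pi^2/r_i^2\le Vw_i^{-2\nu}$.

**Poisson probe: bias.** Here $\nu=1/2$ and $\kappa=\beta/q$. Define the mean forward and backward differences

$$\Delta_i^+=s\,\mathbb E[\phi(z+e_i/s)-\phi(z)],\qquad\Delta_i^-=s\,\mathbb E[\phi(z)-\phi(z-e_i/s)].$$

Convexity gives

$$\Delta_i^-\le\mathbb Eg_i(z)\le\Delta_i^+.\tag{2}$$

A Poisson variable $N$ with mean $\mu$ satisfies $\mathbb E[NG(N)]=\mu\,\mathbb EG(N+1)$ for every $G$ of polynomial growth (Chen, 1975). Applied to $N_i^-$, this gives $\mathbb E[N_i^-\phi(z)]=sw_i\,\mathbb E\phi(z-e_i/s)$. Hence $\mathbb E\ell=\Delta^-$.

The same identity, followed by convexity, gives

$$w_i\Delta_i^+=\mathbb E\big[N_i^+\big(\phi(z)-\phi(z-e_i/s)\big)\big]\le\tfrac1s\,\mathbb E[N_i^+g_i(z)],$$

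$$w_i\Delta_i^-=\mathbb E\big[N_i^-\big(\phi(z+e_i/s)-\phi(z)\big)\big]\ge\tfrac1s\,\mathbb E[N_i^-g_i(z)].$$

Let $\Gamma=\mathbb E\langle g(z),\delta\rangle$. Subtracting and summing over $i$, we obtain

$$\langle\Delta^+-\Delta^-,w\rangle\le\Gamma.\tag{3}$$

The vectors $w$ and $u$ are nonnegative, so (2) and (3) imply

$$\mathbb E\phi(z)-\phi(u)\le\mathbb E\langle g(z),\delta+w-u\rangle\le\Gamma+\langle\Delta^+,w\rangle-\langle\Delta^-,u\rangle\le2\Gamma+\langle\mathbb E\ell,w-u\rangle.$$

It remains to bound $\Gamma$. Convexity, Jensen's inequality and (1) give in turn

$$\Gamma\le\mathbb E[\phi(w+2\delta)-\phi(w+\delta)]\le\mathbb E\phi(w+2\delta)-\phi(w)\le32\,\mathbb E\|\delta\|_p^\beta.$$

Every integer $k$ satisfies $|k|^p\le k^2$. Hence $\mathbb E\|\delta\|_p^p\le s^{-p}\sum_i2sw_i=2s^{1-p}$. As $\beta\le p$, Jensen's inequality yields $\mathbb E\|\delta\|_p^\beta\le2s^{-\beta/q}$. Thus $2\Gamma\le128\,s^{-\kappa}$.

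**Poisson probe: variance.** Fix $i$, and put $\mu=sw_i\le s$ and $X=N_i^--\mu$. Write $\sum_j(N_j^++N_j^-)=X+K$. Then $K$ is independent of $X$, with mean $2s$ and variance at most $2s$. By (1), $|\phi(z)|\le2+(X+K)/s$. Using $\mathbb EX^2=\mu$ and $\mathbb EX^4=\mu+3\mu^2$,

$$\mathbb E[\phi(z)^2X^2]\le2\mu\,\mathbb E(2+K/s)^2+2(\mu+3\mu^2)/s^2\le36\mu+8\mu.$$

Therefore $\mathbb E\ell_i^2\le(44+\sigma^2)s/w_i\le V/w_i$.

**Multinomial probe.** Here $\nu=1/2$ and $\kappa=\beta-1$. Since $|\phi(z)|\le2$, we have $\mathbb E\ell_i^2\le(4+\sigma^2)s/w_i\le V/w_i$.

Exchangeability gives $\mathbb E[e_{I_1}\mid z]=z$. It follows that

$$\mathbb E[\phi(z)z_i]/w_i=\mathbb E[\phi(z)\mid I_1=i]=\mathbb E\phi\big(z+(e_i-e_{I_1})/s\big).$$

By (1),

$$\mathbb E\ell_i=s\,\mathbb E\big[\phi\big(z+(e_i-e_{I_1})/s\big)-\phi(z)\big]\le\mathbb E\langle g(z),e_i-z\rangle+8s^{1-\beta}.$$

Averaging with weights $u_i$ and using convexity, we get $\langle\mathbb E\ell,u\rangle\le\phi(u)-\mathbb E\phi(z)+8s^{-\kappa}$. The claim follows because $\langle\ell,w\rangle=0$. ∎

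### A.2 Proof of Proposition 2

**Clipping.** Let $X=\eta w_{t,i}^\lambda\ell_{t,i}$, so that $\mathbb E_tX^2\le\tau$. Since $|X-\mathrm{clip}(X)|\le X^2/2$,

$$0\le\mathbb E_tX-\mathbb E_t\zeta_{t,i}\le\tau,\qquad\mathbb E_t\zeta_{t,i}^2\le(\sqrt\tau+\tau/2)^2\le9\tau/4.\tag{4}$$

Put $G_{t,i}=w_{t,i}^{-\lambda}\zeta_{t,i}$. As $u\ge0$ and $\sum_iw_{t,i}^{1-\lambda}\le n^\lambda$, the first part of (4) gives

$$\eta\langle\mathbb E_t\ell_t,w_t-u\rangle\le\mathbb E_t\langle G_t,w_t-u\rangle+\tau n^\lambda.\tag{5}$$

**Mirror step.** Let $B$ be the Bregman divergence of the convex function

$$R(w)=-\frac1{\lambda(1-\lambda)}\sum_iw_i^{1-\lambda},\qquad\partial_iR(w)=-w_i^{-\lambda}/\lambda.$$

Set $\tilde w_i=w_{t,i}(1+\lambda\zeta_{t,i})^{-1/\lambda}$. Then $\nabla R(\tilde w)=\nabla R(w_t)-G_t$, and the three-point identity reads

$$\langle G_t,w_t-u\rangle=B(u,w_t)-B(u,\tilde w)+B(w_t,\tilde w).$$

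The vector $\nabla R(w_{t+1})-\nabla R(\tilde w)$ has equal entries. Hence

$$B(u,\tilde w)=B(u,w_{t+1})+B(w_{t+1},\tilde w)\ge B(u,w_{t+1}).$$

On $[-1,1]$, the map $\zeta\mapsto(1+\lambda\zeta)^{-1/\lambda}$ has Lipschitz constant $(1-\lambda)^{-1-1/\lambda}\le8$. Therefore

$$B(w_t,\tilde w)\le B(w_t,\tilde w)+B(\tilde w,w_t)=\langle G_t,w_t-\tilde w\rangle\le8\sum_iw_{t,i}^{1-\lambda}\zeta_{t,i}^2.$$

By (4), the last term has conditional expectation at most $18\tau n^\lambda$. Also $B(u,w_1)=R(u)-R(w_1)\le2\Lambda n^\lambda$. Summing (5) over $t$ gives

$$\eta\,\mathbb E\sum_t\langle\mathbb E_t\ell_t,w_t-u\rangle\le n^\lambda(2\Lambda+19T\tau)=21\Lambda n^\lambda.$$

Dividing by $\eta=\sqrt{\Lambda/(TV)}$ ends the proof. ∎

### A.3 Proof of Theorem 1

If $\tau>1$, the average regret is at most $1$ and the bound holds. Otherwise write $x=Au$ with $u\in\Delta_n$, and apply Proposition 1 to $f_t$ conditionally on the past. Since $\lambda\ge\nu$, Proposition 2 applies. The average regret is thus at most

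$$128\,s^{-\kappa}+21\sqrt{170}\;n^\lambda\,\sigma s^{1-\nu}\sqrt{\Lambda/T}.$$

The definition of $\Lambda$ gives $n^\lambda\le\max\{(2d)^\nu,\sqrt e\}\le\sqrt e\,d^\nu$, and $21\sqrt{170e}<460$. The statement on $\hat x$ follows from Jensen's inequality. ∎

### A.4 A family of hard functions

In this subsection $p<\infty$. Fix integers $s,m\ge1$ with $sm\le d$. Equip $\mathbb R^{sm}$ with the norm $\rho(y)=s^{-1/p}\|y\|_p$, whose dual norm is $\rho^*(g)=s^{1/p}\|g\|_q$. Split the coordinates into $s$ blocks of size $m$. Let $\Theta$ be the set of $\theta\in\{-1,0,1\}^{sm}$ with at most one nonzero entry per block.

**The informative part.** For $v\in\mathbb R$, set

$$a(v)=\sqrt{1+v^2}-1,\qquad\psi=a'/2,\qquad h_{\pm1}=a\mp\psi,\qquad h_0=\begin{cases}a&\text{if }p<2,\\0&\text{if }p\ge2.\end{cases}$$

We have $|\psi(v)|\le\frac12\min(1,|v|)$, $0\le\psi'\le\frac12$ and $|\psi''|\le\frac34a''$. So each of the three functions $h$ satisfies

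$$h(0)=0,\qquad |h'|\le\tfrac32,\qquad 0\le h''\le2.$$

The minimizer $v_0$ of $h_1$ solves $v_0(1+v_0^2)=1/2$. Hence $0<v_0<1/2$ and $h_1(v_0)\le h_1(1/2)<-1/10$. Define

$$H_\theta(y)=\frac1s\sum_jh_{\theta_j}(y_j),\qquad\text{so that}\qquad H_\theta(y)\ge-\frac1s\sum_j\theta_j\psi(y_j)\ge-\frac12 .$$

With $\gamma=\min(p,2)-1$, we claim that

$$\rho^*(\nabla H_\theta(0))\le\tfrac12,\qquad\rho^*\big(\nabla H_\theta(y)-\nabla H_\theta(y')\big)\le3\rho(y-y')^\gamma.\tag{6}$$

The first bound holds because $\nabla H_\theta(0)=-\theta/(2s)$. For the second, there are two cases.

- If $p<2$, then $|h'(v)-h'(v')|\le3|v-v'|^{p-1}$. The left side is at most $3s^{1/p-1}\|y-y'\|_p^{p-1}=3\rho(y-y')^{p-1}$.
- If $p\ge2$, at most $s$ coordinates contribute. Hölder's inequality bounds the left side by $2s^{1/p-1}s^{1/q-1/p}\|y-y'\|_p=2\rho(y-y')$.

In particular, on $\{\rho\le3\}$ the function $H_\theta$ is $10$-Lipschitz for $\rho$, and $|H_\theta|\le30$.

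**The wall.** We now hide $\theta$ from distant queries. Let $W=40(\rho-1)$. Fix a convex $C^\infty$ function $\chi$ with $\chi(v)=\max(v,0)$ for $|v|\ge1$. Set

$$F_\theta=W+\chi(H_\theta-W)\quad\text{on }\{\rho<3\},\qquad F_\theta=W\quad\text{on }\{\rho>2\}.$$

The two definitions agree on the overlap, where $W\ge H_\theta+1$.

**Lemma 1 (Shape).** The function $F_\theta$ is convex and $40$-Lipschitz for $\rho$. It equals $H_\theta$ on $\{\rho\le3/4\}$ and is minimized at $v_0\theta$. Moreover, for all $y$,

$$F_\theta(y)\ge-\frac1s\sum_j\theta_j\psi(y_j),\qquad\min F_\theta\le-\frac{\|\theta\|_1}{10s}.\tag{7}$$

If $p>1$, there is a constant $C_p$, depending only on $p$, such that

$$\rho^*\big(\nabla F_\theta(y)-\nabla F_\theta(y')\big)\le C_p\min\{1,\rho(y-y')^\gamma\}.\tag{8}$$

*Proof.* The map $(H,W)\mapsto W+\chi(H-W)$ is convex and at least $\max(H,W)$. Its partial derivatives are nonnegative and sum to one. So $F_\theta$ is locally convex and locally $40$-Lipschitz, and both properties are then global.

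On $\{\rho\le3/4\}$ we have $W\le-10$, so $F_\theta=H_\theta$ there. This set contains $v_0\theta$, which minimizes $H_\theta$. Since $F_\theta\ge H_\theta$ on $\{\rho<3\}$ and $F_\theta\ge40$ elsewhere, $v_0\theta$ minimizes $F_\theta$ and (7) holds.

For (8), recall that the gradient of $\|\cdot\|_p$ at a unit vector is obtained by applying $J(v)=\mathrm{sign}(v)|v|^{p-1}$ to each entry. This map satisfies

$$|J(v)-J(v')|\le\begin{cases}2|v-v'|^{p-1}&\text{if }p\le2,\\(p-1)(|v|+|v'|)^{p-2}|v-v'|&\text{if }p\ge2.\end{cases}$$

With Hölder's inequality in the second case, the gradient is $\gamma$-Hölder from the unit sphere of $\ell_p$ to $\ell_q$. The normalization $y\mapsto y/\rho(y)$ is $4$-Lipschitz on $\{\rho\ge1/2\}$. Thus $\nabla W$ is $\gamma$-Hölder on that set, with a constant depending only on $p$.

If $\rho(y-y')>1/4$, then (8) follows from the Lipschitz bound. Otherwise both points lie in one of the sets $\{\rho\le3/4\}$, $\{\rho>2\}$ and $\{1/2\le\rho<3\}$. On the first two, $F_\theta$ equals $H_\theta$ or $W$. On the third,

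$$\nabla F_\theta=\nabla W+\chi'(H_\theta-W)\,(\nabla H_\theta-\nabla W).$$

Both gradients on the right are bounded and $\gamma$-Hölder there, and the scalar factor is bounded and Lipschitz. This proves (8). ∎

Write $\bar x$ for the first $sm$ coordinates of $x\in\mathbb R^d$. For $\varepsilon>0$, the hard functions are

$$f_\theta(x)=\varepsilon F_\theta(s\bar x).$$

Each vanishes at $0$ and has a global minimizer of $\ell_1$ norm at most $1/2$. The next lemma is an Assouad-type argument. It averages the divergences over a sparse prior, as in Arias-Castro et al. (2013).

**Lemma 2 (Information).** If $\varepsilon\le\sigma s\,m^\nu/(80\sqrt T)$, then for every algorithm some $\theta\in\Theta$ satisfies $\mathbb Ef_\theta(\hat x)-\min f_\theta\ge\varepsilon/40$.

*Proof.* Draw the blocks of $\theta$ independently. A block is zero with probability $1/2$, and is otherwise uniform among its $2m$ signed basis vectors. Let $\mathbb E$ include this prior, and put $y_t=s\bar x_t$.

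For a coordinate $j$, let $P_{j,\pm}$ be the law of the transcript and output given $\theta_j=\pm1$. Let $P_{j,0}$ be their law given that the block of $j$ is zero. The other blocks have the same distribution in all three cases.

Set $\omega(v)=\max_\pm|h_{\pm1}(v)-h_0(v)|$. Changing $\theta_j$ from $0$ to $\pm1$ changes $F_\theta(y)$ by at most $s^{-1}\omega(y_j)\mathbf 1\{\rho(y)<3\}$. Joint convexity and the chain rule for relative entropy give

$$\mathrm{KL}(P_{j,0}\|P_{j,\pm})\le\frac{\varepsilon^2}{2\sigma^2s^2}\,\mathbb E_{j,0}\sum_t\omega(y_{t,j})^2\,\mathbf 1\{\rho(y_t)<3\}.$$

The conditioning event for $P_{j,0}$ has probability $1/2$. So the right side is at most

$$K_j=\frac{\varepsilon^2}{\sigma^2s^2}\,\mathbb E\sum_t\omega(y_{t,j})^2\,\mathbf 1\{\rho(y_t)<3\}.$$

If $\rho(y)<3$, the average of $|y_j|^p$ over the $sm$ coordinates is at most $3^p/m$. For $p<2$ we have $\omega(v)^2\le|v|^p/4$. For $p\ge2$ we have $\omega(v)^2\le\frac94v^2$, and we use the power mean inequality. In both cases the average of $\omega(y_j)^2$ is at most $21m^{-2\nu}$. Hence

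$$\frac1{sm}\sum_jK_j\le\frac{21\,\varepsilon^2T}{\sigma^2s^2m^{2\nu}}.$$

The range of $\psi$ has length one. Pinsker's inequality and the triangle inequality give

$$\mathbb E[\theta_j\psi(s\hat x_j)]\le\frac1{4m}\mathrm{TV}(P_{j,+},P_{j,-})\le\frac{\sqrt{2K_j}}{4m}.$$

By the Cauchy–Schwarz inequality,

$$\frac1s\sum_j\mathbb E[\theta_j\psi(s\hat x_j)]\le\frac{\sqrt{42}}4\cdot\frac{\varepsilon\sqrt T}{\sigma s\,m^\nu}\le\frac1{40}.$$

Now (7) gives $\mathbb Ef_\theta(\hat x)\ge-\varepsilon/40$. Since $\mathbb E\|\theta\|_1=s/2$, it also gives $\mathbb E\min f_\theta\le-\varepsilon/20$. The average error is therefore at least $\varepsilon/40$. ∎

**Lemma 3 (Higher derivatives).** Take $p=2$ and $m=1$. Then $f_\theta$ is $C^\infty$. For every $j\ge1$ there is a constant $C_j'$, depending only on $j$, such that $\|\nabla^jf_\theta\|_{q_0}\le C_j'\,\varepsilon s^{j/q_0}$ for all $q_0\in(0,1]$.

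*Proof.* The entrywise $\ell_1$ norm is multiplicative under tensor products and invariant under permutations of indices. By Faà di Bruno's formula, bounds in this norm pass through composition with a scalar function that has bounded derivatives.

The tensor $\nabla^jH_\theta$ is diagonal, with $s$ entries of size $O_j(1/s)$. Next, $Q=\rho^2$ satisfies $\|\nabla Q\|_1\le2\rho$ and $\|\nabla^2Q\|_1=2$, and its higher derivatives vanish. So $\|\nabla^j\rho\|_1=O_j(1)$ on $\{\rho=1\}$. By homogeneity the same holds on $\{\rho\ge1/2\}$.

As $F_\theta=H_\theta$ on $\{\rho\le3/4\}$, we conclude that $F_\theta$ is $C^\infty$ and $\|\nabla^jF_\theta\|_1=O_j(1)$ everywhere. Thus $\|\nabla^jf_\theta\|_1\le C_j'\varepsilon s^j$. This tensor has at most $s^j$ nonzero entries, so its $\ell_{q_0}$ quasi-norm is at most $s^{j(1/q_0-1)}$ times its $\ell_1$ norm. ∎

### A.5 Proof of Theorem 2

**Case $\beta\le p<\infty$.** Take $m=\lfloor d/s\rfloor\ge d/(2s)$. Since $\rho(s\bar x)\le s^{1/q}\|x\|_p$, Lemma 1 bounds the subgradients of $f_\theta$ by $40\varepsilon s^{1/q}$ in $\ell_q$ norm. This suffices when $\beta=1$. When $\beta>1$ we have $\beta-1\le\gamma$, and integrating (8) along a segment gives

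$$f_\theta(x+v)-f_\theta(x)-\langle\nabla f_\theta(x),v\rangle\le C_p\,\varepsilon s^{\beta/q}\|v\|_p^\beta .$$

So $f_\theta\in\mathcal F_{q,\beta}$ as soon as $\varepsilon\le c\,s^{-\beta/q}=c\,s^{-\kappa}$, for some $c>0$ depending only on $p$. Apply Lemma 2 with the largest $\varepsilon$ that meets both its condition and this one.

**Case $p<\beta$.** Let $q'$ be conjugate to $p'=\beta$. Then $\mathcal F_{q',\beta}\subset\mathcal F_{q,\beta}$. Both classes have $\kappa=\beta-1$ and $\nu=1/2$, so the first case applies.

**Case $p=\infty$.** Here $\kappa=\beta$ and $\nu=0$. Use the functions of Lemma 3 with $q_0=1$. For an absolute constant $C$, their gradients have $\ell_1$ norm at most $C\varepsilon s$. Their first-order remainder is at most

$$C\varepsilon\min\{s\|v\|_\infty,\ s^2\|v\|_\infty^2\}\le C\varepsilon s^\beta\|v\|_\infty^\beta .$$

They belong to $\mathcal F_{1,\beta}$ when $\varepsilon\le s^{-\beta}/C$. Lemma 2 with $m=1$ concludes. ∎

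### A.6 Proof of Corollary 1

Put $b=\sigma d^\nu/\sqrt T$. The terms $s^{-\kappa}$ and $b\,s^{1-\nu}$ coincide at $s_*=b^{-1/(\kappa+1-\nu)}$, where both equal $b^{2\alpha}$. The condition on $T$ is equivalent to $s_*\le d$.

For the lower bound, apply Theorem 2 with $s=\lfloor s_*\rfloor\ge s_*/2$ if $b\le1$, and with $s=1$ otherwise. For the upper bound, replace $b$ by $b\sqrt\Lambda$. If this quantity is at most one, use the corresponding value of $s$ in Theorem 1. Otherwise return $\hat x=0$, whose error is at most one. ∎

### A.7 Proof of Theorem 3

*Part (a).* Let $\varepsilon=\frac18\min\{1,(\sigma^2\log d/T)^{1/4}\}$, so that $\varepsilon\ge T^{-1/4}/8$. Let $D(x)$ be the $\ell_\infty$ distance from $x$ to $\mathbb B$. Define

$$f_0(x)=\max\{0,\ D(x)-\varepsilon\},\qquad f_j(x)=\max\{-\varepsilon x_j,\ D(x)-\varepsilon\}\quad(1\le j\le d).$$

Each $f_j$ is convex, is $1$-Lipschitz in $\ell_\infty$, and vanishes at $0$. So $f_j\in\mathcal F_{1,1}$. Its global minimum is $-\varepsilon$, attained at $e_j$.

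Let $S(x)=\{j:|x_j|>D(x)+\varepsilon\}$. A nearest point of $\mathbb B$ has magnitude above $\varepsilon$ on each of these coordinates, so $|S(x)|\le1/\varepsilon$. We claim that

$$|f_j(x)-f_0(x)|\le4\varepsilon^2\qquad\text{whenever }j\notin S(x).\tag{9}$$

If $D(x)\ge3\varepsilon$, then $\varepsilon|x_j|\le(D(x)+\varepsilon)/2\le D(x)-\varepsilon$, and the two values are equal. Otherwise they differ by at most $\varepsilon|x_j|\le4\varepsilon^2$.

Draw $J$ uniformly from $\{1,\dots,d\}$. Consider the event

$$E=\{J\in S(x_1)\cup\dots\cup S(x_T)\cup S(\hat x)\}.$$

The union has at most $(T+1)/\varepsilon\le16T^{5/4}\le\sqrt d$ elements.

Let $P$ be the joint law of $J$, the transcript and the output under a modified oracle. Its mean is $f_J(x)$ when $J\notin S(x)$, and $f_0(x)$ otherwise. With the same noise and internal randomness, the modified and true experiments agree until $J$ first belongs to some $S(x_t)$. Hence $E$ has probability $P(E)$ in the true experiment too.

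Let $Q$ be the joint law when the mean is always $f_0$. Under $Q$ the index $J$ is independent of the rest, so $Q(E)\le d^{-1/2}$. By (9),

$$\mathrm{KL}(P\|Q)\le8T\varepsilon^4/\sigma^2\le(\log d)/512.$$

The data-processing inequality gives $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. As $d\ge256$, we obtain $P(E)\le1/256+1/4<1/2$.

Outside $E$, (9) gives $f_J(\hat x)\ge-4\varepsilon^2\ge-\varepsilon/2$. The expected error is therefore at least $\varepsilon/4$.

*Part (b).* Use the functions of Lemma 3 with

$$s=\big\lfloor(T/\sigma^2)^{q_0/(2k+2q_0)}\big\rfloor,$$

which lies between $1$ and $T^{1/4}\le d$. The derivative constraints hold when $\varepsilon\le s^{-k/q_0}/\max_{j\le k}C_j'$. Lemma 2 applies when $\varepsilon\le\sigma s/(80\sqrt T)$. Both thresholds are at least $(\sigma^2/T)^{k/(2k+2q_0)}$ times a constant depending only on $k$. Taking $\varepsilon$ equal to the smaller one ends the proof. ∎
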